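# Dynamic Information Sharing: Maximal Cooperation Regions and a Sharp Cost Threshold for Irreducible Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study self-interested agents who observe a finite Markov chain through private sensors, pay to share their readings, and are rewarded by conditional mutual information. For two agents, Ntemos, Pikramenos and Kalouptsidis proved that constrained grim trigger strategies have a unique maximal equilibrium region. They bounded it from outside by an iteration and gave a sufficient condition for it to be the whole belief simplex.

We strengthen these results for any number of agents. For every chain, the iteration converges to the region, the region is optimal among all Nash equilibria in which sharing ends at the first refusal, and an explicit condition is necessary and sufficient for it to be the whole simplex. For irreducible chains, uninterrupted sharing has positive probability in some Nash equilibrium, at some discount factor, if and only if each agent's cost is below the rate at which full sharing informs her. For positive transition matrices we obtain a convergence rate for the iteration, whereas for general irreducible aperiodic chains emptiness of the region is undecidable. Finally, for irreducible chains satisfying a support condition, we determine the limit payoffs of all equilibria in public strategies, provided that strictly positive long-run payoffs are feasible.

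## I. Introduction

When several decision makers track the same process, each benefits from the measurements of the others but pays only for her own transmissions. Sharing must then be supported by the prospect of receiving data later. The value of those data depends on what has already been shared, so incentives and estimation have to be analyzed together.

The *Dynamic Information Sharing Game* (DISG) of Ntemos, Pikramenos and Kalouptsidis [1] models this situation for two agents. No sharing occurs in equilibrium over a finite horizon. For the infinite horizon, [1] introduces *Constrained Grim Trigger* (CGT) strategies, which share as long as nobody has refused and the belief stays in a prescribed region.

The main result of [1], its Theorem 6, states that there is a unique maximal equilibrium region $\Pi^*$ and that it gives the best equilibrium among CGT profiles. Two results locate this region. Proposition 3 shows that an iterative refinement produces supersets of $\Pi^*$. Theorem 7 sustains cooperation at costs up to $\delta r_{\inf}$, where $\delta$ is the discount factor and $r_{\inf}$ is the worst one-period gain on an absorbing set of beliefs.

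These results leave open whether the iteration reaches $\Pi^*$, what the true limit on the costs is, and whether other strategies do better. We address all three questions.

### A. Related work

The model, the CGT strategies and the refinement algorithm are due to [1]. We know of no later sharpening of its results. The algorithm resembles the set iteration of Abreu, Pearce and Stacchetti [2], and our convergence proof follows their compactness argument in outline.

Reversion to a static equilibrium goes back to Friedman [3]. Folk theorems are known for observed states [4], for hidden states with public signals [5], and for privately observed Markov types with communication [6], [7]. Rosenberg, Solan and Vieille [8] study the exchange of private information about a fixed state. In the DISG the state moves, withheld readings remain private, and rewards are nonlinear in private beliefs. Our rate $\sqrt{1-\delta}$ has the order found in [9] for repeated games with perfect monitoring. Our condition for mutually profitable schedules is a dynamic counterpart of the spectral condition of Elliott and Golub [10].

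Conditioning on one hidden state to bound an entropy rate is an idea of Birch [11]. Birkhoff's contraction theorem [12] is a standard tool for filter stability [13]. Undecidability for partially observed systems is usually derived from probabilistic automata [14]–[16]. For the uniform value of zero-sum hidden stochastic games, [17] contrasts approximability under a Doeblin condition with undecidability in general. We find a similar contrast at a fixed discount factor, where the difficulty comes from the unraveling of incentives.

### B. Our work and contributions

All positive results hold for $N\ge2$ agents, an extension proposed in [1].

1. For every chain, $\Pi^*$ is compact and is the limit of the refinement algorithm. It is optimal among all Nash equilibria in which sharing ends at the first refusal, including mixed and history-dependent ones. We give a necessary and sufficient condition for it to be the whole simplex (Theorem 1).
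2. For irreducible chains, we find the exact cost threshold for uninterrupted sharing. The converse covers all Nash equilibria (Theorem 2).
3. For a positive transition matrix on $d$ states, $O(\varepsilon^{1-d})$ iterations determine $\Pi^*$ up to a factor $e^{\varepsilon}$ in the costs. For general irreducible aperiodic chains, emptiness of $\Pi^*$ is undecidable, even with a fixed gap in the costs (Theorem 3).
4. For irreducible chains satisfying a support condition, we prove a folk theorem for public strategies when strictly positive long-run payoffs are feasible (Theorem 4). The costs such strategies sustain can exceed those of CGT strategies by an arbitrarily large factor.

We do not characterize the payoffs of equilibria in which actions signal withheld readings.

### C. Notation

Beliefs are row vectors in the simplex $\Delta$, whose vertices are $e_x$. The all-ones column is $\mathbf 1$, and $|w|$ is the length of a word $w$. Information is measured in bits, and $h_2$ is the binary entropy. Vectors are compared in the supremum norm, and $\operatorname{dist}$ is the associated Hausdorff distance. All proofs are in the Appendix.

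## II. Dynamic Information Sharing

**State and observations.** The chain $X_t$, $t\ge0$, has $d$ states, transition matrix $P$ and prior $\pi$. Agent $n\in\{1,\dots,N\}$ obtains a reading $Y^n_t$ from a finite set. Given the state path, all readings are independent, and $Y^n_t$ has law $Q^n(\cdot\mid X_t)$. We write $Y_t$ for the joint reading and $Q=\prod_nQ^n$.

**Data exchange.** Before seeing $Y^n_t$, agent $n$ chooses $A^n_t\in\{0,1\}$, simultaneously with the others. If $A^n_t=1$, she pays $c^n>0$ and all other agents receive $Z^n_t=Y^n_t$. Otherwise she *withholds*, and $Z^n_t$ is a blank symbol.

**Information and strategies.** The common history $I^c_t$ lists the actions and signals before time $t$. Agent $n$ knows $I^n_t=(I^c_t,Y^n_{0:t-1})$. A strategy assigns a sharing probability to each such history. It is *public* if it depends on $I^c_t$ only.

## III. Rewards, Beliefs and Equilibria

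### A. Expected instantaneous reward

At history $i^n_t$, action $a$ gives agent $n$ the expected reward
$$I(X_t;Z^{-n}_t\mid Y^n_t,i^n_t)-ac^n .$$
The first term is her *gain*. It lies in $[0,\log d]$ and does not depend on $a$. Rewards are discounted by $\delta\in(0,1)$. For $N=2$ this is the game of [1].

If the others all share and her belief is $\pi$, her gain is
$$r^n(\pi)=I(X;Y^{-n}\mid Y^n)=H(Y^{-n}\mid Y^n)-H(Y^{-n}\mid X),\qquad X\sim\pi .$$
The first entropy is concave in $\pi$ and the second is linear, so $r^n$ is concave and continuous. Extend it to nonnegative vectors by $r^n(s\pi)=sr^n(\pi)$. The extension is superadditive and nonnegative, and therefore
$$0\le p\le q\ \Longrightarrow\ r^n(p)\le r^n(q). \tag{1}$$

Let $M_y=\operatorname{diag}(Q(y\mid\cdot))P$, and let $M_w=M_{y_0}\cdots M_{y_{t-1}}$ for a word $w$ of joint readings. The word has probability $\pi M_w\mathbf 1$. If this is positive, the resulting belief on $X_t$ is $\pi_w=\pi M_w/(\pi M_w\mathbf 1)$. Words of probability zero are ignored throughout. Under full sharing, the expected gain in period $t$ is
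$$\rho^n_t(\pi)=\sum_{|w|=t}r^n(\pi M_w)=I(X_t;Y^{-n}_t\mid Y^n_t,Y_{0:t-1}).$$

### B. Equilibria and public profiles

As in [1], a perfect Bayesian equilibrium (PBE) requires sequential rationality, Bayes' rule wherever it applies, and beliefs supported on physically possible histories. With public profiles we use the signaling-free beliefs, which condition on the readings seen and draw no inference from actions. Deviations are never required to be public.

For a pure public profile $g$, let $u_T(g,\pi)\in\mathbb R^N$ be the vector of expected undiscounted rewards over the first $T$ periods. Let $g^h$ be the continuation of $g$ after the common history $h$, and put $K=\max\{\log d,c^1,\dots,c^N\}$.

**Lemma 1.** *The following hold for every pure public profile $g$, also when the costs are zero.*

1. *The expected total reward over periods $s,\dots,s+T-1$ is within $\log d$ of $\mathbb E\,u_T(g^{I^c_s},e_{X_s})$. For agent $n$, the same is true conditionally on her history at any time $t\le s$.*
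2. *If $P$ is irreducible, there is a constant $B_0$, depending only on $P$ and $K$, such that for all $\pi,x,T$ the vector $u_T(g,\pi)$ is within $B_0$ of an average of vectors $u_T(g^h,e_x)$.*

## IV. Constrained Grim Trigger Strategies and the Maximal Region

### A. Best responses

The CGT strategy with region $C\subseteq\Delta$ shares exactly when nobody has yet withheld and the belief lies in $C$. Suppose that all agents other than $n$ use it. Let $O^n_c(C)$ be the set of beliefs at which, before any withholding, sharing is optimal for agent $n$. We call $C$ an *equilibrium region* if $O^n_c(C)=C$ for all $n$.

A *plan* is a set $\mathcal S$ of words that contains the empty word and is closed under taking prefixes. It *stays in $C$ from $\pi$* if $\pi_w\in C$ for all $w\in\mathcal S$. Maximizing over such plans, define
$$J^n_c(\pi,C)=\max_{\mathcal S}\sum_{w\in\mathcal S}\delta^{|w|}\Big[\delta\sum_{y:\,\pi_{wy}\in C}r^n(\pi M_{wy})-c^n\,\pi M_w\mathbf 1\Big], \tag{2}$$
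with $J^n_c(\pi,C)=-\infty$ for $\pi\notin C$.

**Lemma 2.** *We have $O^n_c(C)=\{\pi:J^n_c(\pi,C)\ge0\}$. Thus $O^n_c(C)\subseteq C$, and $O^n_c(C)$ grows when $C$ grows or $c^n$ decreases. The CGT profile of an equilibrium region $C$ is a PBE. It gives agent $n$ the payoff $r^n(\pi)+J^n_c(\pi,C)$ for $\pi\in C$, and zero otherwise.*

### B. Equilibrium regions

The Iterative Refinement Algorithm (ItRA) of [1], written for $N$ agents, is
$$C_0=\Delta,\qquad C_{k+1}=O^1_c\circ\cdots\circ O^N_c(C_k).$$

**Definition 1.** A *trigger equilibrium* is a Nash equilibrium in which, almost surely, nobody shares after the first period in which someone withholds. Its strategies may be mixed and may depend on the whole history.

Define
$$\bar c^{\,n}(\delta)=\min_x\ (1-\delta)\sum_{t\ge1}\delta^t\rho^n_t(e_x).$$

**Theorem 1.** *For every chain, all sensors and every $\delta\in(0,1)$, the following hold.*

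1. *There is a largest equilibrium region $\Pi^*(c)$. It is compact, and*
$$\Pi^*(c)=\bigcap_{k}C_k=\bigcap_{\varepsilon>0}\Pi^*(e^{-\varepsilon}c).$$
*If it is nonempty, then $\operatorname{dist}(C_k,\Pi^*(c))\to0$. Otherwise some $C_k$ is empty.*
2. *On the path of any trigger equilibrium, sharing occurs only at beliefs in $\Pi^*(c)$. No agent obtains more in such an equilibrium than under the CGT profile of $\Pi^*(c)$.*
3. *$\Pi^*(c)=\Delta$ if and only if $c^n\le\bar c^{\,n}(\delta)$ for every $n$.*

Parts 1 and 2 contain Theorem 6 of [1]. The absorbing set in part 2 of its Theorem 7 contains every belief that occurs after one period. Hence $\bar c^{\,n}(\delta)\ge\delta r_{\inf}$, and part 3 contains that result. Example 1 shows that the ratio of the two bounds can be arbitrarily large.

### C. The threshold for uninterrupted sharing

For patient agents, the relevant quantity is the average gain.

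**Theorem 2.** *Let $P$ be irreducible. The information rate*
$$R^n=\lim_{T\to\infty}\frac1T\sum_{t<T}\rho^n_t(\pi)$$
*exists and does not depend on $\pi$. There is a constant $B$, depending only on $P$, such that:*

1. *$R^n-B(1-\delta)\le\bar c^{\,n}(\delta)\le\delta R^n$.*
2. *If $c^n>\delta R^n$ for some $n$, then in every Nash equilibrium the first time $\tau$ at which someone withholds satisfies*
$$\mathbb E\,\tau\le\frac{2B+c^n/\delta+(\log d)/(1-\delta)}{c^n/\delta-R^n}.$$

*Consequently, the following are equivalent:*

- *(a) $c^n<R^n$ for every $n$.*
- *(b) $\Pi^*(c)=\Delta$ for all $\delta$ sufficiently close to $1$.*
- *(c) For some discount factor and some prior, there is a Nash equilibrium in which, with positive probability, all agents share in every period.*

### D. Computing the maximal region

We measure the error of ItRA by the reduction in costs that makes all the beliefs it retains sustainable. For nonzero nonnegative vectors with the same support, Hilbert's projective distance is
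$$d_H(p,q)=\ln\max_x\frac{p(x)}{q(x)}+\ln\max_x\frac{q(x)}{p(x)},$$
where the maxima run over that support. It is infinite if the supports differ. If all entries of $P$ are positive, let $D$ be the largest distance between two rows of $P$, and put $\theta=\tanh(D/4)<1$.

**Theorem 3.**

1. *If all entries of $P$ are positive and $\varepsilon>0$, then*
$$\Pi^*(c)\subseteq C_k\subseteq\Pi^*(e^{-\varepsilon}c)\qquad\text{for all }k\ge1+\Big(1+\frac{2D}{(1-\theta)\varepsilon}\Big)^{d-1}.$$
2. *For positive $P$ and rational data, there is an algorithm that accepts a rational belief $\pi$ if $\pi\in\Pi^*(c)$ and rejects it if $\pi\notin\Pi^*(e^{-\varepsilon}c)$. For a fixed game and belief, its running time is polynomial in $1/\varepsilon$.*
3. *Let $N=2$ and $\delta=1/2$. Given rational sensors and a rational irreducible aperiodic $P$, no algorithm distinguishes the case $\Pi^*(0.49,0.49)\ne\emptyset$ from the case $\Pi^*(0.42,0.42)=\emptyset$.*

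The bound in part 1 does not involve the sensors, the costs, $\delta$ or $N$. Part 3 shows that no decidable condition characterizes nonemptiness of $\Pi^*$ for all chains.

## V. Beyond Constrained Grim Trigger Strategies

### A. Equilibria in public strategies

Under CGT strategies, sharing never resumes after it stops. Yet a pause can make the next reading more valuable. We now allow all public strategies, under the following assumption.

**(A)** $P$ is irreducible, and some row of some matrix $M_w$ is strictly positive.

Assumption (A) implies aperiodicity. It holds if $P$ is positive. It also holds if $P$ is irreducible and aperiodic and some joint reading is possible in every state.

Let $F_T(\pi)$ be the convex hull of the vectors $u_T(g,\pi)/T$ over pure public profiles. Let $E_\delta(\pi)$ be the set of payoffs, multiplied by $1-\delta$, of PBEs in public strategies. With $X_0$ drawn from the stationary law $\nu$, put
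$$\kappa_{nm}=\lim_{\ell\to\infty}I(X_\ell;Y^m_\ell\mid Y^n_{1:\ell},X_0),\qquad m\ne n.$$

**Theorem 4.** *Assume (A). The following hold uniformly in $\pi$.*

1. *There is a compact convex set $F$, independent of $\pi$, with $\operatorname{dist}(F_T(\pi),F)=O(1/T)$.*
2. *If $F$ contains a strictly positive vector, then*
$$\operatorname{dist}\big(E_\delta(\pi),F\cap\mathbb R^N_+\big)=O(\sqrt{1-\delta}).$$
*Otherwise, every vector in $E_\delta(\pi)$ has a coordinate that is $O(1-\delta)$.*
3. *$F$ contains a strictly positive vector if there are $f_1,\dots,f_N>0$ with*
$$\sum_{m\ne n}\kappa_{nm}f_m>c^nf_n\quad\text{for all }n.$$
*For $N=2$ this condition is $c^1c^2<\kappa_{12}\kappa_{21}$, and we have $\kappa_{12}\ge R^1$ and $\kappa_{21}\ge R^2$.*

The equilibria that we construct are pure and need no public randomization.

### B. Examples

**Example 1.** Let $X=(X^1,X^2)$ consist of two independent binary chains, each of which flips with probability $\eta\in(0,1/2)$. Agent $n$ observes $X^n$ exactly. The three cost ranges compare as follows.

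- The absorbing set in [1, Theorem 7, part 2] contains the belief with mass $\eta^2$ on each of $01,10$ and $1/2-\eta^2$ on each of $00,11$. The gain there is $h_2(2\eta^2)$. That argument therefore gives $\Pi^*=\Delta$ for costs of at most $\delta h_2(2\eta^2)$.
- After any period of full sharing, the gain is $h_2(\eta)$. So $\Pi^*=\Delta$ exactly when both costs are at most $\delta h_2(\eta)$. Otherwise (2) is negative for some agent, and $\Pi^*=\emptyset$.
- Here $\kappa_{12}=\kappa_{21}=1$. Public equilibria give both agents normalized payoffs bounded away from zero, as $\delta\to1$, whenever $c^1c^2<1$. This is sharp for public strategies. Each transmission is worth at most one bit, so $c^1c^2\ge1$ implies $v^1+c^1v^2\le0$ on $F$.

Both ratios $h_2(\eta)/h_2(2\eta^2)$ and $1/h_2(\eta)$ diverge as $\eta\to0$. The example also shows that part 2 of Theorem 1 cannot extend to all equilibria.

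**Example 2.** The simulations in [1] use binary symmetric sensors of accuracy $0.6$ and $\delta=0.9$. With gains in bits,
$$\delta r^n\le0.9\,(1-h_2(0.6))<0.0262.$$
By (2), $\Pi^*$ is empty at cost $0.027$, although the simulation displays a nonempty region. The discrepancy is presumably due to the approximation error acknowledged in [1]. It illustrates the use of the two-sided guarantee in Theorem 3.

## VI. Conclusion

We identified the maximal equilibrium region with the limit of ItRA, proved its optimality among trigger equilibria, and characterized when it is the whole simplex. For irreducible chains, the information rates $R^n$ are the exact cost thresholds for uninterrupted sharing. Under (A), public strategies with pauses can sustain sharing at much larger costs.

Two questions remain open. We do not know whether the rates in Theorems 3 and 4 are optimal. We also do not know the limit payoff set when agents may signal withheld readings through the timing of their transmissions.

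## Appendix

We use two elementary facts. First, if $|a_{T+T'}-a_T-a_{T'}|\le b$ for all $T,T'$, then $a_T/T$ converges to some $m$ and $|a_T-Tm|\le b$. This follows from Fekete's lemma applied to $a_T+b$ and $a_T-b$. Second, for bounded $z_t$,
$$(1-\delta)\sum_{t\ge0}\delta^tz_t=(1-\delta)^2\sum_{T\ge1}\delta^{T-1}(z_0+\dots+z_{T-1}). \tag{3}$$

### Proof of Lemma 1

Let $\Xi$ be a discrete function of the state path, and write $\Omega_t=(Y^n_t,I^n_t)$. Since $g$ is public, $Z^{-n}_t$ is independent of $\Xi$ given $(X_t,\Omega_t)$. Hence
$$I(X_t;Z^{-n}_t\mid\Omega_t)=I(\Xi;Z^{-n}_t\mid\Omega_t)+I(X_t;Z^{-n}_t\mid\Omega_t,\Xi).$$
By the chain rule, the first terms on the right sum over $t$ to at most $H(\Xi)$. Revealing $\Xi$ to agent $n$ therefore changes her expected total reward by at most $H(\Xi)$, whatever the horizon.

For part 1, condition on $I^n_s$. Her reward over the next $T$ periods is $u^n_T(g^{I^c_s},p)$, where $p$ is her belief on $X_s$. Revealing the initial state of this continuation changes the reward by at most $\log d$. Taking expectations proves the claim.

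For part 2, let $\Xi$ be the first time the chain visits $x$. It has a geometric tail uniformly in $\pi$ and $x$, so $\mathbb E\Xi$ and $H(\Xi)$ are uniformly bounded.

Reveal $\Xi$. On $\{\Xi=k\}$ with $k\le T$, the expected reward from time $k$ on is an average of vectors $u_{T-k}(g^{I^c_k},e_x)$. Deleting the first $k$ periods and appending $k$ periods changes the total by at most $2Kk$. The same bound is immediate for $k>T$. Thus $u_T(g,\pi)$ is within $H(\Xi)+2K\,\mathbb E\Xi$ of $\mathbb E\,u_T(g^{I^c_\Xi},e_x)$. ∎

### Proof of Lemma 2

After any withholding the other agents remain silent, so agent $n$'s optimal continuation is silence, with value zero. Before that she has no private information. She therefore faces a discounted stopping problem on the tree of words.

Sharing at a belief outside $C$ is a pure loss. Sharing at a word $w$ with $\pi_w\in C$ costs $c^n$, and it secures the next period's gain if $\pi_{wy}\in C$. The sum in (2) is thus the advantage of sharing on $\mathcal S$ over withholding at once. The maximum exists because the admissible plans form a compact set in the product topology, on which the sum is continuous.

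This proves the formula for $O^n_c$, and the monotonicity follows from (2). By dynamic programming, it is optimal to share exactly where this advantage is nonnegative. For an equilibrium region this gives sequential rationality and the stated payoff. ∎

### Proof of Theorem 1

*Part 1.* Let $\Gamma_k$ be decreasing compact sets with intersection $\Gamma$. Suppose that $c_k\to c$, $\pi^k\to\pi$ and $\pi^k\in O^n_{c_k}(\Gamma_k)$. We claim that $\pi\in O^n_c(\Gamma)$.

Choose optimal plans $\mathcal S_k$, and pass to a subsequence along which they converge to a plan $\mathcal S$. If $w$ has positive probability under $\pi$, then $\pi^k_w\to\pi_w$. So $\pi_w\in\Gamma$ whenever $\pi^k_w\in\Gamma_k$ infinitely often. In particular, $\mathcal S$ stays in $\Gamma$ from $\pi$.

Terms whose words have probability zero under $\pi$ tend to zero. Hence the upper limit of each bracket in (2) is at most the corresponding bracket for $(\pi,\Gamma,c)$. Words longer than $T$ contribute $O(\delta^T)$ uniformly in $k$. Therefore $J^n_c(\pi,\Gamma)\ge0$, which proves the claim.

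With constant sets and costs, the claim shows that $O^n_c$ preserves compactness. So the $C_k$ are compact and decreasing. By Lemma 2,
$$C_{k+1}\subseteq O^n_c(C_k)\quad\text{for all }n. \tag{4}$$
The claim now shows that $\bigcap_kC_k$ is an equilibrium region. By monotonicity, every equilibrium region lies in every $C_k$. Thus $\bigcap_kC_k$ is the largest one. The convergence statements hold for any decreasing sequence of compact sets.

Finally, the sets $\Gamma_k=\Pi^*(e^{-1/k}c)$ decrease and contain $\Pi^*(c)$. By the claim their intersection is an equilibrium region at cost $c$, so it equals $\Pi^*(c)$.

*Part 2.* Consider first any Nash equilibrium. Call a word $w$ *reached* if, with positive probability, the first $|w|$ readings form $w$ and are all shared. At that history the agents have the same information, and their belief is $\pi_w$. We use the following quantities for agent $n$:

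- $q^n(w)$ is her sharing probability.
- $\gamma^n(w)$ is her current gain.
- $W^n(w)$ is her continuation payoff.
- $W^n_+(w)$ is her expected continuation payoff from the next period on, given that she shares now.

At this history, current actions are independent of the state and the current readings, so $\gamma^n(w)\le r^n(\pi_w)$. Permanent silence earns at least $\gamma^n(w)$, so $W^n(w)\ge\gamma^n(w)\ge0$. An action used with positive probability is optimal. Hence $q^n(w)>0$ implies
$$W^n(w)=\gamma^n(w)-c^n+\delta W^n_+(w),\qquad \delta W^n_+(w)\ge c^n. \tag{5}$$

Now take a trigger equilibrium. If $q^n(w)>0$, then $W^n_+(w)>0$, which requires $q^m(w)>0$ for all $m$. Call such a reached word *active*. At every other reached word nobody shares, and $W^n(w)=0$.

For active $w$, put $G(w)=\delta\,\mathbb E W^n(wY)-c^n$, where $Y$ is the next joint reading. Since
$$W^n_+(w)=\mathbb E W^n(wY)\prod_{m\ne n}q^m(w),$$
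(5) gives $G(w)\ge0$ and $W^n(w)\le r^n(\pi_w)+G(w)$. Therefore
$$G(w)\le-c^n+\delta\,\mathbb E\big[\mathbb 1_{\{wY\text{ active}\}}\big(r^n(\pi_{wY})+G(wY)\big)\big].$$

Let $C=\{\pi_w:w\text{ active}\}$. The set $\{v:wv\text{ active}\}$ is a plan that stays in $C$ from $\pi_w$. Iterating the last inequality, with $G$ bounded, gives $0\le G(w)\le J^n_c(\pi_w,C)$. So $C$ is an equilibrium region, and $C\subseteq\Pi^*(c)$.

If the empty word is active, agent $n$ obtains at most $r^n(\pi)+J^n_c(\pi,\Pi^*(c))$, which is her CGT payoff. Otherwise she obtains zero.

*Part 3.* For $C=\Delta$, the plan consisting of all words has value
$$\sum_{t\ge1}\delta^t\rho^n_t(\pi)-\frac{c^n}{1-\delta}.$$
If this is nonnegative for all $n$ and $\pi$, then $\Delta$ is an equilibrium region. Conversely, if $\Delta$ is an equilibrium region, permanent sharing is a best response, so this value is nonnegative. Each $\rho^n_t$ is concave, so it suffices to check the vertices. ∎

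### Proof of Theorem 2

Fix $n$, and put $G_T(\pi)=\sum_{t<T}\rho^n_t(\pi)$ and $\pi_t=\pi_{Y_{0:t-1}}$. Apply part 2 of Lemma 1 to permanent sharing with zero costs. It gives $|G_T(\pi)-G_T(e_x)|\le B_0$. Since
$$G_{T+T'}(e_x)=G_T(e_x)+\mathbb E\,G_{T'}(\pi_T),$$
the sequence $G_T(e_x)$ is additive up to $B_0$. Thus $R^n$ exists and, with $B=2B_0$,
$$|G_T(\pi)-TR^n|\le B\quad\text{for all }\pi,T. \tag{6}$$

*Part 1.* The lower bound follows from (3), (6) and $\rho^n_0(e_x)=0$. By concavity, $\bar c^{\,n}(\delta)\le(1-\delta)\sum_{t\ge1}\delta^t\rho^n_t(p)$ for every belief $p$. Put $p=\pi_s$, take expectations and average over $s<T$. The right side tends to $\delta R^n$ as $T\to\infty$.

*Part 2.* Let $\sigma=\min(\tau+1,T)$. The event $\{\sigma>t\}$ is determined by $Y_{0:t-1}$ and the agents' independent randomizations. Splitting $G_T(\pi)$ at the stopping time $\sigma$ and using (6) twice gives
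$$\mathbb E\sum_{t<\sigma}r^n(\pi_t)=G_T(\pi)-\mathbb E\,G_{T-\sigma}(\pi_\sigma)\le R^n\,\mathbb E\sigma+2B. \tag{7}$$

We use the notation of (5). Put $\bar W=(\log d)/(1-\delta)$. Let $\hat W_t=W^n(Y_{0:t-1})$ on $\{\tau\ge t\}$ and $\hat W_t=0$ otherwise, so that $0\le\hat W_t\le\bar W$. On $\{\tau\ge t\}$, let $p_t=1-\prod_mq^m(Y_{0:t-1})$, the conditional probability that $\tau=t$. On this event we claim that
$$\hat W_t\le r^n(\pi_t)-\frac{c^n}{\delta}+\mathbb E[\hat W_{t+1}\mid I^c_t]+\Big(\bar W+\frac{c^n}{\delta}\Big)p_t. \tag{8}$$

This is immediate if $p_t=1$. Otherwise (5) applies, and $\delta W^n_+\ge c^n$ gives
$$-c^n+\delta W^n_+\le-c^n/\delta+W^n_+.$$
Write $s=\prod_{m\ne n}q^m$, and let $W'\in[0,\bar W]$ be her expected continuation when everybody shares. Then
$$W^n_+\le sW'+(1-s)\bar W,\qquad \mathbb E[\hat W_{t+1}\mid I^c_t]=q^nsW'.$$
The first quantity exceeds the second by at most $(1-q^ns)\bar W=p_t\bar W$. This proves (8).

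Sum (8) over $t<\sigma$ and take expectations:
$$0\le\mathbb E\sum_{t<\sigma}\Big(r^n(\pi_t)-\frac{c^n}{\delta}\Big)+\bar W\,\mathbb P(\tau\ge T)+\Big(\bar W+\frac{c^n}{\delta}\Big)\mathbb P(\tau<T).$$
By (7), $(c^n/\delta-R^n)\,\mathbb E\sigma\le2B+\bar W+c^n/\delta$. Letting $T\to\infty$ proves part 2.

Part 1 and Theorem 1 give (a)⇒(b), and (b)⇒(c) is clear. If $c^n\ge R^n$, then $c^n>\delta R^n$ for every $\delta<1$, because $c^n>0$. So part 2 gives (c)⇒(a). ∎

### Proof of Theorem 3

For parts 1 and 2, let $\Delta_P=\{pP:p\in\Delta\}$. This set contains every belief that occurs after one period. For positive $P$, Birkhoff's theorem [12] states that $\Delta_P$ has $d_H$-diameter $D$ and that $d_H(pP,qP)\le\theta\,d_H(p,q)$ whenever $d_H(p,q)$ is finite. Multiplication by a nonnegative diagonal matrix does not increase $d_H$. Hence, for beliefs with the same support,
$$d_H(p_w,q_w)\le\theta\,d_H(p,q)\quad\text{for nonempty }w. \tag{9}$$
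Write $S^{[a]}$ for the set of beliefs at distance at most $a$ from some point of $S$. We first prove an auxiliary lemma.

**Lemma 3.** *Let $P$ be positive.*

1. *Suppose that $p\in O^n_c(C)$ and $d_H(p,q)\le b$. If $C'$ contains $q$ and $(C\cap\Delta_P)^{[\theta b]}$, then $q\in O^n_{e^{-b}c}(C')$.*
2. *If $S\subseteq O^n_c(C)$ for all $n$ and $C\cap\Delta_P\subseteq S^{[a]}$, then $S\subseteq\Pi^*(e^{-a/(1-\theta)}c)$.*

*Proof.* For the first statement, choose $\alpha>0$ with $\alpha p\le q\le\alpha e^bp$, and take an optimal plan for $p$. By (9), for nonempty $w$, $p_w\in C$ implies $q_w\in C'$. So the plan stays in $C'$ from $q$, and every gain counted for $p$ in (2) is also counted for $q$. By (1),
$$r^n(qM_w)\ge\alpha\,r^n(pM_w),\qquad e^{-b}qM_w\mathbf 1\le\alpha\,pM_w\mathbf 1 .$$
Therefore $J^n_{e^{-b}c}(q,C')\ge\alpha J^n_c(p,C)\ge0$.

For the second statement, let $b=a/(1-\theta)$ and $C'=S^{[b]}$. Since $a+\theta b=b$, the first statement applies to every $q\in C'$. So $C'$ is an equilibrium region at cost $e^{-b}c$. ∎

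*Part 1.* Put $a=(1-\theta)\varepsilon$ and fix a state $x_0$. On $\Delta_P$, each of the $d-1$ coordinates $\ln(p(x)/p(x_0))$ ranges over an interval of length at most $D$. Cut these intervals into pieces of length at most $a/2$. This partitions $\Delta_P$ into $m\le(1+2D/a)^{d-1}$ cells, each of $d_H$-diameter at most $a$.

The family of cells that meet $C_j$ decreases with $j$. So for some $j\le m$, the sets $C_j$ and $C_{j+1}$ meet the same cells. Then $C_j\cap\Delta_P\subseteq C_{j+1}^{[a]}$. By (4) and Lemma 3, $C_{j+1}\subseteq\Pi^*(e^{-\varepsilon}c)$. The same inclusion holds for every $C_k$ with $k\ge m+1$.

*Part 2.* We may assume that $\varepsilon<1$. Choose $a$ between $(1-\theta)\varepsilon/8$ and $(1-\theta)\varepsilon/4$ with $e^a$ rational. Since $P$ is positive, the image under $P$ of a rational grid of $O(\varepsilon^{1-d})$ beliefs comes within distance $a$ of every point of $\Delta_P$. Let $\mathcal G$ consist of this image and $\pi$. Put
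$$c'=e^{-2a}c,\qquad \eta^n=\tfrac12(e^{-a}-e^{-2a})c^n .$$

Start with $S=\mathcal G$. For every $p\in S$ and every $n$, estimate $J^n_{c'}(p,S^{[2a]})$ to within $\eta^n$. Delete each $p$ for which some estimate is below $\eta^n$. Repeat until nothing is deleted, and accept if $\pi$ remains.

Each estimate is a backward induction over words of length $O(\log(1/\varepsilon))$, of which there are polynomially many. Membership in $S^{[2a]}$ is decided by comparing rationals. There are at most $|\mathcal G|+1$ rounds, so the running time is polynomial in $1/\varepsilon$.

At termination, $S\subseteq O^n_{c'}(S^{[2a]})$ for all $n$. Since $2a+2a/(1-\theta)\le\varepsilon$, Lemma 3 gives $S\subseteq\Pi^*(e^{-\varepsilon}c)$.

Conversely, let $S_0=\mathcal G\cap\Pi^*(c)^{[a]}$. Then $\Pi^*(c)\cap\Delta_P\subseteq S_0^{[a]}$, and Lemma 3 gives $S_0\subseteq O^n_{e^{-a}c}(S_0^{[2a]})$. Lowering the cost from $e^{-a}c$ to $c'$ raises the value of every plan by at least $2\eta^n$. So, as long as $S\supseteq S_0$, all estimates on $S_0$ are at least $\eta^n$. No point of $S_0$ is ever deleted, and $\pi$ is accepted if it lies in $\Pi^*(c)$.

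*Part 3.* We use the theorem of Condon and Lipton [14] in the form given in [16, Theorems 1 and 7]. A probabilistic automaton consists of two rational stochastic matrices $\Phi_0,\Phi_1$, an initial state $s_0$ and a set of accepting states. It is undecidable which of the following holds, given that one of them does:

- (i) Every word is accepted with probability at most $0.01$.
- (ii) Some word is accepted with probability greater than $0.99$.

Delete the states that are unreachable from $s_0$. Add a letter $\#$ whose matrix $\Phi_\#$ sends every state to $s_0$.

The state of our chain is $(s,i,\beta^1,\beta^2)$, where $s$ is a state of the automaton, $i\in\{0,1,\#\}$, and $\beta^1,\beta^2$ are bits. The next $s$ is drawn from $\Phi_i(s,\cdot)$. The other components are redrawn independently and uniformly. The reset letter makes this chain irreducible and aperiodic.

Agent $n$ reads $(i,\xi^n)$. If $s$ is not accepting, then $\xi^n=\beta^n$. Otherwise $\xi^n$ is an independent fair bit.

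After one period, every belief is the product of a law $q$ on $s$ and the uniform law on the other components. At such a belief, $(i,\xi^1,\xi^2)$ is uniform and independent of $s$. The next belief therefore corresponds to $q\Phi_i$, with each letter having probability $1/3$. Moreover,
$$r^n=1-q(\text{accepting states}).$$

In case (i), the product beliefs reachable from $q=e_{s_0}$ form a set that is closed under updating and on which $r^n\ge0.99$. Since $0.99\,\delta\ge0.49$, this set is an equilibrium region at costs $0.49$.

In case (ii), take costs $0.42$ and suppose that $\Pi^*\ne\emptyset$. Let $V$ be agent 1's payoff under the CGT profile of $\Pi^*$. It vanishes outside $\Pi^*$. On $\Pi^*$, with $\pi'$ the next belief,
$$V(\pi)=r^1(\pi)-0.42+\tfrac12\mathbb EV(\pi'),\qquad \tfrac12\mathbb EV(\pi')\ge0.42.$$
In particular, $\Pi^*$ contains a product belief. On product beliefs, $V\le2(1-0.42)=1.16$.

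The values at the three successors of a product belief in $\Pi^*$ sum to at least $2.52$. Each is therefore at least $0.2$, and each successor lies in $\Pi^*$. By induction, $V\ge0.2$ at all later beliefs.

However, the letter $\#$ followed by the word in (ii) leads to a belief with $r^1\le0.01$. There $V\le0.01-0.42+0.58=0.17$, a contradiction. ∎

### Proof of Theorem 4

*Part 1.* By (A), there are a state $x_1$ and a word $w$ of length $\ell$ such that all entries of $e_{x_1}M_w$ are at least some $p>0$. Fix $\lambda\in\mathbb R^N$ with $\sum_n|\lambda_n|=1$, and put $a_T=\max_g\lambda\cdot u_T(g,e_{x_1})$. By Lemma 1,
$$\lambda\cdot u_T(g,\pi)\le a_T+B_0\quad\text{for all }g,\pi. \tag{10}$$

We next find one profile that is nearly optimal from every state. Let $g$ attain $a_{T+\ell}$. Ending with silence shows that $a_{T+\ell}\ge a_T$. By (10), the random variable
$$a_T+B_0-\lambda\cdot u_T(g^{I^c_\ell},e_{X_\ell})$$
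is nonnegative. By Lemma 1, its mean under the prior $e_{x_1}$ is at most $B_0+K\ell+\log d$.

The word $w$ determines a common history $h$. For each $x$, the event $\{Y_{0:\ell-1}=w,\ X_\ell=x\}$ has probability at least $p$. With $B_1=(B_0+K\ell+\log d)/p$, we obtain
$$\lambda\cdot u_T(g^h,e_x)\ge a_T-B_1\quad\text{for every }x. \tag{11}$$

Apply part 1 of Lemma 1 at time $T'$, using (10) for the upper bound and (11) for the lower bound:
$$-B_1-\log d\le a_{T'+T}-a_{T'}-a_T\le B_0+\log d .$$
Hence $a_T=Tm(\lambda)+O(1)$ uniformly in $\lambda$. As a uniform limit of support functions, $m$ is the support function of a compact convex set $F$.

By (10), (11) and Lemma 1, the support function of $TF_T(\pi)$ is within $O(1)$ of $a_T$. This proves part 1.

*Part 2.* Signaling-free beliefs do not depend on the public profile. So the $T$-period payoff of a mixed public profile is an average of those of pure ones, and it lies within $O(1)$ of $TF$. By (3), every normalized discounted payoff of a public profile lies within $O(1-\delta)$ of $F$. Equilibrium payoffs are also nonnegative. This proves the assertion when $F$ has no strictly positive vector.

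Suppose now that $v^\circ\in F$ is strictly positive. A point of $F$ whose coordinates are at least $-O(1-\delta)$ becomes nonnegative when mixed with $v^\circ$ with weight $O(1-\delta)$. So every point of $E_\delta(\pi)$ is within $O(1-\delta)$ of $F\cap\mathbb R^N_+$.

Conversely, fix $v\in F\cap\mathbb R^N_+$, and put
$$\alpha=\sqrt{1-\delta},\qquad L=\lceil1/\alpha\rceil,\qquad \tilde v=(1-A\alpha)v+A\alpha v^\circ .$$
The constant $A$ is chosen below. We may assume $A\alpha\le1$, since otherwise the silent equilibrium gives the required bound.

By part 1 and Carathéodory's theorem, there are pure public profiles $g_0,\dots,g_N$ and convex weights $\beta_j$ with
$$\sum_j\beta_ju_L(g_j,\nu)=L\tilde v+O(1).$$
Divide time into blocks of length $L$. Assign to each block the profile that is furthest behind its quota. Then $g_j$ is used $k\beta_j+O(1)$ times in the first $k$ blocks.

In each block the agents play the assigned profile, using only the common history of that block. Any departure is publicly visible and is followed by permanent silence.

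Fix a history of agent $n$ at time $t$ with no departure. Since $P$ is irreducible and aperiodic, her conditional law of $X_s$ is within $O(\zeta^{s-t})$ of $\nu$ for some $\zeta\in(0,1)$. Apply part 1 of Lemma 1 both to her continuation and to the prior $\nu$. A block that starts at $s\ge t$ and uses $g_j$ then has conditional expected reward
$$u^n_L(g_j,\nu)+O(1)+O(L\zeta^{s-t}).$$
Allowing for two incomplete blocks, the next $T$ periods are worth $T\tilde v^n+O(L+T/L)$. By (3), her normalized continuation payoff is
$$\tilde v^n+O\big((1-\delta)L+1/L\big)=\tilde v^n+O(\alpha).$$
The implied constants do not depend on $A$, $v$, $\pi$ or the history.

Since $\tilde v^n\ge A\alpha\min_m v^{\circ m}$, a large constant $A$ makes this payoff at least $(1-\delta)\log d$. A departure earns at most $(1-\delta)\log d$, because no gain follows it. After a departure, silence is optimal. The profile is therefore a PBE, and its payoff is $v+O(\alpha)$.

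*Part 3.* Let $\kappa^\ell_{nm}$ denote the $\ell$th term in the definition of $\kappa_{nm}$. Then
$$\kappa^\ell_{nm}=H(Y^m_\ell\mid Y^n_{1:\ell},X_0)-H(Y^m_\ell\mid X_\ell).$$
Conditioning also on $X_1$ and using stationarity gives $\kappa^{\ell+1}_{nm}\ge\kappa^\ell_{nm}$. So the limit exists.

Because the assumed inequalities are strict, we may take the $f_m$ to be integers and replace $\kappa$ by $\kappa^\ell$ for a large $\ell$. Start from $\nu$. Let exactly one agent share at each of the times $\ell,2\ell,\dots$, following a cycle in which agent $m$ appears $f_m$ times. Let everybody withhold at all other times.

When $m$ shares at time $t$, conditioning also on $X_{t-\ell}$ shows that the expected gain of $n\ne m$ is at least $\kappa^\ell_{nm}$. Agent $n$ thus earns at least $\sum_{m\ne n}\kappa^\ell_{nm}f_m-c^nf_n>0$ per cycle. By part 1, $F$ contains a strictly positive vector.

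For $N=2$, suitable $f_1,f_2$ exist exactly when $c^1c^2<\kappa_{12}\kappa_{21}$. Conditioning also on all past readings gives $\kappa^\ell_{nm}\ge\sum_x\nu(x)\rho^n_\ell(e_x)$. Averaging over $\ell$ and using (6) gives $\kappa_{nm}\ge R^n$. ∎
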